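# THE PRICE OF INTEGRALITY IN JOINT DAY-AHEAD POWER PROCUREMENT AND LOAD SCHEDULING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Day-ahead scheduling of non-interruptible loads is commonly made convex by allowing fractional starts. We determine, up to absolute constants, the worst-case cost of restoring integer starts. Suppose that load powers and imbalance prices are at most one, and that each load profile has duration at most $L$ and total variation at most $V$. Suppose also that the random net demand in each slot has density at most $1/\sigma$, and that the convex bidding cost has a $\kappa$-Lipschitz gradient. The values $\sigma=0$ and $\kappa=\infty$ cover arbitrary demand and constrained bids. We give a randomized polynomial-time rounding method whose expected extra cost per slot is $O(\Gamma)$, where

$$\Gamma=\frac{V}{\sigma+\sqrt V}+\frac{\Lambda}{\sigma+1/\kappa+\sqrt\Lambda},\qquad \Lambda=V\log_2\frac{2L}{V}. \tag{1}$$

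The bound depends on neither the number of loads nor the horizon, and the integrality gap matches it. Moreover, for $V\ge6$ and $L$ polynomial in the input size, no polynomial-time algorithm can always come within a small constant times $\Gamma$ per slot of the *integer* optimum, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For rectangular loads of equal power, the second term of (1) remains hard with $\Lambda$ replaced by $\log L/\log\log L$, under the randomized exponential time hypothesis.

***Index Terms***— Smart grid, day-ahead power procurement, deferrable loads, discrepancy, hardness of approximation

## 1. INTRODUCTION

A utility that can postpone appliances and industrial processes can align demand with its day-ahead purchases and with renewable generation. In [1], Wang, Hong, Chang, Razaviyayn and Luo formulated this task as a stochastic program and solved it by a stochastic alternating direction method of multipliers (SADMM). To obtain a convex problem, they dropped the integer constraint on the launch decisions. The resulting schedule may start a fraction of a dishwasher at each of several times, so it cannot be executed. This leaves two questions. How much does it cost to make the schedule executable? Could an efficient method that avoids the relaxation do better?

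Several lines of work bear on these questions. Randomized selection of charging profiles was studied in [2], but independent choices by $N$ loads can leave an error of order $\sqrt N$ per slot. The Shapley–Folkman lemma, applied to flexible demand in [3], removes the dependence on $N$ but introduces one on the horizon. General vector balancing methods [4, 5] use only the norms of the profiles, and give errors of order $L$ or $\sqrt L$. Logarithmic bounds in the total problem size are known for the related problem of balancing a few permutations [6, 7]. The works [8–10] give multiplicative guarantees for rectangular loads. Such guarantees do not control an imbalance cost, whose optimum may be zero. Tight hardness of discrepancy minimization was proved in [11] for dense set systems, which correspond to profiles that switch in a constant fraction of the slots. We are not aware of a comparable result for profiles with few operating phases.

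In this paper, we answer both questions. Theorems 1 and 2 round any relaxed solution at cost $O(\Gamma)$ per slot. For loads with a bounded number of phases, the mean error is $O(\sqrt{\log L})$ and the largest error is $O(\log L)$. Theorem 3 shows that $\Gamma$ is the order of the integrality gap and, for $V\ge6$ and under $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the threshold of efficient approximation. Theorem 4 treats rectangular loads of equal power.

Our rounding combines the iterated linear algebra of [4, 6] with the sub-isotropic random steps of [12, 13]. A merging rule for time slots removes the dependence on the horizon. Our lower bounds use nested time windows, as in the gap example of [14], and compose a hard linear system with a mixing matrix, as in [11]. The main new ingredient is a martingale argument. It shows that the imbalances of different time scales accumulate, even though a load may start anywhere in its window.

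## 2. LOAD MODEL AND PROBLEM FORMULATION

### 2.1. Deferrable Loads

The horizon consists of slots $t=0,\dots,T-1$, with four slots per hour. Load $j\in\{1,\dots,N\}$ is requested at time $r_j$ and must start at some $s\in\{r_j,\dots,r_j+\xi_j\}$. It then draws power $\phi_j(t-s)$. The profile $\phi_j:\mathbb Z\to[0,1]$ vanishes outside $\{0,\dots,L-1\}$ and satisfies

$$\sum_{t\in\mathbb Z}|\phi_j(t+1)-\phi_j(t)|\le V,\qquad 2\le V\le L .$$

A rectangular (constant-power) profile has variation at most $2$. Every profile of duration $L$ has variation at most $L+1$, so no shape is excluded.

A *relaxed schedule* is a vector $\boldsymbol x=(x_{js})\ge0$ with $\sum_sx_{js}=1$ for each $j$. It is an *integer schedule* if its entries are $0$ or $1$. The scheduled load is

$$S_{\boldsymbol x}(t)=\sum_{j,s}x_{js}\,\phi_j(t-s).$$

This is the model of [1], with each request treated as one load. Indeed, a relaxed departure process $d(t)$ of [1] assigns to its $q$th request the start-time distribution function $\min\{1,(d(t)-q+1)^+\}$.

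### 2.2. Joint Procurement and Scheduling with Integer Starts

Let $\boldsymbol p\in\mathbb R^{T/4}$ be the hourly bids, and write $p_t=p(\lfloor t/4\rfloor)$. Let $w(t)$ be the random uncontrollable demand minus the renewable generation. The cost is

$$F(\boldsymbol p,\boldsymbol x)=C(\boldsymbol p)+\sum_t\mathbb E\Big[\pi_s(t)\big(p_t-S_{\boldsymbol x}(t)-w(t)\big)^++\pi_p(t)\big(S_{\boldsymbol x}(t)+w(t)-p_t\big)^+\Big]. \tag{2}$$

Its infima over integer and relaxed schedules are denoted $F_{\rm int}$ and $F_{\rm rel}$. We make three assumptions.

- **(A1)** The prices $\pi_s(t)$ and $\pi_p(t)$ lie in $[0,1]$.
- **(A2)** Each $w(t)$ has a finite mean and a density bounded by $1/\sigma$. For $\sigma=0$, no density is required. The slots need not be independent.
- **(A3)** The function $C$ is convex, and its gradient is $\kappa$-Lipschitz on $\mathbb R^{T/4}$. For $\kappa=\infty$, it may be any convex function with values in $\mathbb R\cup\{+\infty\}$, which allows constraints such as $\boldsymbol p\ge0$.

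Input data are rational, and $T$ counts toward the input size.

## 3. PROPOSED ROUNDING METHOD

In this section, we round a relaxed schedule without using the prices or the distribution of $w$. Index the $n$ variables by $i=(j,s)$. Put $a_i(t)=\phi_j(t-s)$ and $\boldsymbol a(t)=(a_i(t))_i$. A variable is *floating* if $0<x_i<1$. For the current set $\mathcal F$ of floating variables, define

$$\mu(t)=\sum_{i\in\mathcal F}a_i(t),\qquad \nu(t)=\sum_{i\in\mathcal F}|a_i(t+1)-a_i(t)|.$$

For an interval $J$ of slots, let $\nu(J)$ be the sum of $\nu(t)$ over all $t$ with $t,t+1\in J$. These quantities can only decrease as variables become integral.

We maintain a partition of the horizon into intervals called *cells*. Each cell has a distinguished slot, its *anchor*. A cell is *short* if it has fewer than $L/V$ slots, and *long* otherwise. An anchor $z$ is *heavy* if $\mu(z)>32V$.

The random steps come from the following version of a lemma in [12, 13].

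**Lemma 1** *Let $\mathcal S\subseteq\mathbb R^f$ be a rational subspace of dimension greater than $f/4$, and let $n\ge f$. One can find in polynomial time a rational matrix $U\succeq0$ of trace one, with range in $\mathcal S$, such that $U\preceq4\,\mathrm{diag}(U)+I/n$.*

*Proof.* We first show that a real solution exists without the term $I/n$. If none exists, separation gives $Y\succeq0$ with $\boldsymbol u^TY\boldsymbol u>4\boldsymbol u^T\mathrm{diag}(Y)\boldsymbol u$ for all nonzero $\boldsymbol u\in\mathcal S$. Write $Y=\mathrm{diag}(Y)^{1/2}R\,\mathrm{diag}(Y)^{1/2}$, with $R\succeq0$ and $\mathrm{tr}\,R\le f$. The strict inequality makes $\mathrm{diag}(Y)^{1/2}$ injective on $\mathcal S$. Hence $R$ has more than $f/4$ eigenvalues above $4$, a contradiction.

Now mix this solution with the trace-normalized projector onto $\mathcal S$, giving the projector weight $1/(2n)$. Within the space of symmetric trace-one matrices with range in $\mathcal S$, the mixture is the center of a feasible ball of radius $1/\mathrm{poly}(n)$. The ellipsoid method therefore finds a rational feasible point. ∎

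---

**Algorithm 1: Proposed rounding method**

Initially, each slot is a cell and is its own anchor. While $\mathcal F\ne\emptyset$, do the following.

1. While there are two adjacent cells, at least one of them short, whose union $J$ has $\nu(J)\le32V$, merge them. Keep the anchor of the larger cell, breaking ties arbitrarily.
2. Let $\mathcal S\subseteq\mathbb R^{\mathcal F}$ consist of the vectors $\boldsymbol u$ satisfying
   - (a) $\sum_su_{js}=0$ for each load $j$;
   - (b) $\langle\boldsymbol a(z),\boldsymbol u\rangle=0$ for each heavy anchor $z$;
   - (c) $\langle\boldsymbol a(t+1)-\boldsymbol a(t),\boldsymbol u\rangle=0$ whenever $\nu(t)>32V$.
3. Compute $U$ by Lemma 1. Use Gaussian elimination to write $U=\sum_k\lambda_k\boldsymbol u_k\boldsymbol u_k^T$, with $\lambda_k>0$ and nonzero integer vectors $\boldsymbol u_k\in\mathcal S$. Let $\alpha_k^\pm>0$ be maximal with $\boldsymbol x\pm\alpha_k^\pm\boldsymbol u_k\in[0,1]^n$.
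4. Draw $k$ with probability proportional to $\lambda_k/(\alpha_k^+\alpha_k^-)$. Move to $\boldsymbol x\pm\alpha_k^\pm\boldsymbol u_k$ with probability $\alpha_k^\mp/(\alpha_k^++\alpha_k^-)$.

---

**Theorem 1** *Given a relaxed schedule $\boldsymbol x$, Algorithm 1 returns in expected polynomial time an integer schedule $\boldsymbol X$ with $\mathbb E\boldsymbol X=\boldsymbol x$. For every $t$, the error $e=S_{\boldsymbol X}-S_{\boldsymbol x}$ satisfies*

$$\mathbb E\,e(t)^2\le320\Lambda,\qquad |e(t)|\le256\Lambda\ \text{ surely},\qquad \mathbb E\big(e(t+1)-e(t)\big)^2\le40V .$$

*Proof.* **Dimension.** Let $f=|\mathcal F|$, so that $\sum_t\nu(t)\le Vf$. A load with one floating variable has at least two. Thus (a) gives at most $f/2$ equations, and (c) gives at most $f/32$.

For (b), suppose first that there are at least two cells. Pair each short cell with its right neighbor, or with its left neighbor if it is the last cell. After Step 1, each such union has $\nu>32V$. Each $\nu(t)$ is counted at most three times, so there are at most $3f/32$ short cells.

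The support of $a_i$ meets at most $V+2\le2V$ long cells. Hence $\mu$ sums to at most $2Vf$ over the anchors of long cells, and at most $2f/32$ of these anchors are heavy.

If there is only one cell, (b) gives at most one equation, and only when $f>32V$. In either case there are at most $22f/32$ equations in total, so Lemma 1 applies.

**One step.** Given the past, the increment $\boldsymbol\delta$ of $\boldsymbol x$ has mean zero and covariance proportional to $U$. Since $\mathrm{tr}\,U=1$, every vector $\boldsymbol q$ determined by the past satisfies

$$\mathbb E\langle\boldsymbol q,\boldsymbol\delta\rangle^2\le4\sum_iq_i^2\,\mathbb E\delta_i^2+\frac{\|\boldsymbol q\|_2^2}{n}\,\mathbb E\|\boldsymbol\delta\|_2^2, \tag{3}$$

with conditional expectations on both sides.

Each step makes a variable integral, so there are at most $n$ steps. The vectors $\boldsymbol u_k$ depend only on the input, the cells, their anchors and $\mathcal F$, so they have polynomial size. A step multiplies the common denominator of $\boldsymbol x$ by at most one of their entries. This proves the running time. The martingale property gives $\mathbb E\boldsymbol X=\boldsymbol x$.

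Condition on the history up to any stopping time. The expected sum of all later values of $\delta_i^2$ is the conditional variance of $X_i$, which is at most $1/4$. By (3), for a vector $\boldsymbol q$ fixed at that time,

$$\mathbb E\sum_{\text{later steps}}\langle\boldsymbol q,\boldsymbol\delta\rangle^2\le\tfrac54\|\boldsymbol q\|_2^2. \tag{4}$$

**One slot.** Fix $t$. The anchor of its cell changes only when that cell is the smaller one in a merge. The cell is then short, and its size at least doubles. So the anchor changes fewer than $\log_2(2L/V)$ times.

An *epoch* is a maximal run of steps during which the anchor $z$ and its status, heavy or not, stay the same. An anchor never becomes heavy again, so there are at most $4\log_2(2L/V)$ epochs.

In an epoch, let $\boldsymbol q=\boldsymbol a(t)-\boldsymbol a(z)$ if $z$ is heavy, and $\boldsymbol q=\boldsymbol a(t)$ otherwise. Restrict $\boldsymbol q$ to the variables floating when the epoch begins. By (b), each step of the epoch changes the load at $t$ by $\langle\boldsymbol q,\boldsymbol\delta\rangle$. Every cell has $\nu\le32V$, so

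$$\|\boldsymbol q\|_\infty\le1,\qquad \|\boldsymbol q\|_2^2\le\|\boldsymbol q\|_1\le64V .$$

The net change of each variable during an epoch is at most one. Thus the epoch contributes at most $64V$ to $|e(t)|$. By (4) and the orthogonality of martingale increments, it contributes at most $80V$ to $\mathbb Ee(t)^2$. Summing over epochs gives the first two bounds.

Finally, (c) keeps $e(t+1)-e(t)$ at zero until $\nu(t)\le32V$. Applying (4) at that time, to $\boldsymbol a(t+1)-\boldsymbol a(t)$ restricted to $\mathcal F$, gives the third bound. ∎

### 3.1. Solving the Integer Problem by the Proposed Method

**Theorem 2** *Assume (A1)–(A3). From any relaxed solution $(\boldsymbol p,\boldsymbol x)$, one can compute in expected polynomial time bids $\boldsymbol P$ and an integer schedule $\boldsymbol X$ with*

$$\mathbb E\,F(\boldsymbol P,\boldsymbol X)\le F(\boldsymbol p,\boldsymbol x)+O(T\Gamma).$$

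*In particular, $F_{\rm int}\le F_{\rm rel}+O(T\Gamma)$. The implied constant is absolute.*

*Proof.* Take $\boldsymbol X$ from Theorem 1. As a function of $S_{\boldsymbol x}(t)-p_t$, the $t$th summand of (2) is $1$-Lipschitz. If $\sigma>0$, its derivative is $(2/\sigma)$-Lipschitz. A mean-zero perturbation of variance at most $v$ therefore raises its expectation by at most

$$\min\{\sqrt v,\ v/\sigma\}\le\frac{2v}{\sigma+\sqrt v}. \tag{5}$$

If $1/\kappa\le\sigma+\sqrt\Lambda$, keep $\boldsymbol P=\boldsymbol p$ and apply (5) with $v=320\Lambda$. The result is at most a constant times the second term of (1).

Otherwise, let the bids absorb the error by setting $P(k)=p(k)+e(4k)$. The expected bidding cost rises by at most $40\kappa\Lambda T$. In this case $\kappa\Lambda$ is at most twice the second term of (1). The imbalance in slot $t$ changes by $e(t)-e(4\lfloor t/4\rfloor)$, which has mean zero and variance at most $360V$. Now (5) gives the first term of (1). ∎

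Theorem 2 can be applied to any feasible point produced by a solver for the relaxation, and it needs no further samples. The bids change by at most $256\Lambda$, so they stay nonnegative whenever the relaxed bids are at least that large.

## 4. MATCHING LOWER BOUNDS AND DISCUSSIONS

The instances in this section have a known target $\theta(t)$, which represents the mean renewable output. We set

$$\pi_s=\pi_p=1,\qquad C(\boldsymbol p)=\tfrac\kappa2\|\boldsymbol p\|_2^2,\qquad w(t)+\theta(t)\sim\mathrm{Uniform}[-\sigma/2,\sigma/2].$$

For $\kappa=\infty$, the bids are fixed at zero. Every solution costs at least $T\sigma/4$. This value is attained when $\boldsymbol p=0$ and the scheduled load equals $\theta$. The results below therefore hold with or without the constraint $\boldsymbol p\ge0$.

**Theorem 3** *There are absolute constants $c,L_0>0$ such that the following holds for all $L\ge L_0$, $2\le V\le L$, $\sigma\ge0$ and $\kappa\in[0,\infty]$.*

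*(a) Some instance has $F_{\rm int}\ge F_{\rm rel}+cT\Gamma$. For $V=2$, its loads are unit-power rectangles, a relaxed schedule matches $\theta$, and every integer schedule exceeds $\theta$ by $c\log L$ in some slot.*

*(b) Let $V\ge6$. A randomized reduction, polynomial in $L$ and the encoding of the parameters, maps any 3-CNF formula of length at most $L^c$ to an instance with these parameters. If the formula is satisfiable, then $F_{\rm int}=T\sigma/4$. Otherwise, with probability at least $0.9$,*

$$F_{\rm int}\ge T\sigma/4+cT\Gamma .$$

By (b) and Markov's inequality, a polynomial-time algorithm with expected cost at most $F_{\rm int}+cT\Gamma/4$ would imply $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds for every efficiently computable choice of $V\ge6$, $\sigma$ and $\kappa$ as functions of $L$.

**Theorem 4** *Assume that 3-SAT on $n$ variables has no randomized algorithm with running time $2^{o(n)}$. Fix $\sigma$ and $\kappa$, and let $\Lambda'=\log L/\log\log L$. For an absolute constant $c>0$, no randomized polynomial-time algorithm distinguishes the following two cases, even when all loads are unit-power rectangles:*

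*(i) Some integer schedule matches $\theta$, so $F_{\rm int}=T\sigma/4$.*

*(ii) Every integer schedule exceeds $\theta$ by $c\Lambda'$ in some slot, and*

$$F_{\rm int}\ge\frac{T\sigma}4+\frac{cT\Lambda'}{\sigma+1/\kappa+\sqrt{\Lambda'}} .$$

### 4.1. Accumulating Imbalance over Time Scales

A *template* has $m$ blocks of $\beta$ slots each, a target $\theta_0(v,i)$, and $N_0$ loads. Load $j$ has a delay $d_j\in\{0,\dots,\xi_j\}$. For each block $v$, it has a real-valued pattern $\chi_{jv}$ supported on $\{0,\dots,\beta-1-\xi_j\}$. The error in slot $i$ of block $v$ is

$$\eta_{\boldsymbol d}(v,i)=\sum_j\chi_{jv}(i-d_j)-\theta_0(v,i).$$

We require two properties.

- **(T1)** $\sum_i\eta_{\boldsymbol d}(v,i)=0$ for all $v$ and $\boldsymbol d$.
- **(T2)** The mean of $(\eta_{\boldsymbol d}-\eta_{\boldsymbol d'})^2$ over $(v,i)$ is at most $G$ times the fraction of loads with $d_j\ne d_j'$.

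The template is *$(\gamma,g)$-unbalanced* if, for every $\boldsymbol d$, we have $|\eta_{\boldsymbol d}|\ge g$ on at least a fraction $\gamma$ of the pairs $(v,i)$.

Given integers $b\ge4$ and $D\ge1$, put $u_\ell=(b\beta)^{D-\ell}$ for $\ell=1,\dots,D$. The *layered instance* has $m$ consecutive blocks of $\beta u_1$ slots. Each block is divided into consecutive *$\ell$-frames* of $\beta u_\ell$ slots.

For each layer $\ell$, frame index $f$ and template load $j$, create one load with delay $\tau\in\{0,\dots,\xi_ju_\ell\}$. In every block $v$, it draws

$$\chi_{jv}\big(\lfloor(y-\tau)/u_\ell\rfloor\big)$$

at position $y$ of the $f$th $\ell$-frame, and nothing outside that frame. The support condition on $\chi_{jv}$ ensures that this is a single profile shifted by $\tau$. At position $y=iu_\ell+o$, where $0\le o<u_\ell$, layer $\ell$ adds $\theta_0(v,i)$ to the target.

If $\eta_{\boldsymbol d}=0$, the delays $d_ju_\ell$ match the target exactly. Likewise, a mixture of delay vectors with mean error zero gives a relaxed schedule that matches the target.

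Fix any integer schedule $\boldsymbol X$, and let $e=S_{\boldsymbol X}-\theta$. For the rest of the paper, $\mathbb E$ and $\Pr$ refer to a uniformly random slot. Let $\mathbb E_k$ denote averaging over each $(k+1)$-frame for $0\le k<D$, and let $\mathbb E_D$ be the identity. Then $M_k=\mathbb E_ke$ is a martingale, with increments $\Delta_k=M_k-M_{k-1}$.

We measure errors by

$$h_\rho(y)=\sqrt{\rho^2+y^2}-\rho=\frac{y^2}{\rho+\sqrt{\rho^2+y^2}},\qquad h_\infty=0 .$$

This function is even and convex in $y$, and decreasing in $\rho$. It satisfies

$$\frac{y^2}{2(\rho+|y|)}\le h_\rho(y)\le\frac{y^2}{2\rho},\qquad h_\rho(y/2)\ge\frac{h_\rho(y)}4,\qquad h_\rho(y)+h_\rho(y')\ge2h_\rho\Big(\frac{y-y'}2\Big). \tag{6}$$

**Lemma 2** *Suppose that the template is $(\gamma,g)$-unbalanced and that $b\ge72G/(\gamma g^2)$. Every integer schedule of the layered instance satisfies:*

*(i) $\Pr(|\Delta_k|\ge g/2)\ge\gamma/2$ for $k=1,\dots,D$.*

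*(ii) $\mathbb E\,h_\rho(e)\ge\gamma Dg^2/\big(384(\rho+g\sqrt D)\big)$ for all $\rho\ge0$.*

*(iii) If in addition $m=1$, $b>N_0$, and every $\eta_{\boldsymbol d}$ has an entry at least $g$, then $\max_te(t)\ge Dg$.*

*Proof.* Write $e=\sum_\ell e_\ell$, where $e_\ell$ is the error of layer $\ell$. Fix $\ell$ and $f$, and let $\tau_j$ be the delays of the corresponding loads. At position $iu_\ell+o$ of frame $f$ in block $v$, we have

$$e_\ell=\eta_{\boldsymbol d(o)}(v,i),\qquad d_j(o)=\lceil(\tau_j-o)/u_\ell\rceil\in\{0,\dots,\xi_j\}. \tag{7}$$

Thus each offset $o$ sees a valid template schedule, and each $d_j(o)$ changes at most once as $o$ increases. It follows that $\mathbb E_{\ell-1}e_\ell=0$ and $\Pr(|e_\ell|\ge g)\ge\gamma$.

(i) Let $\ell\le k<D$. The $(k+1)$-frames divide the range of $o$ into at least $b^{k-\ell+1}$ equal parts. In (7), replace $o$ by the first offset in its part. The resulting function is constant on $(k+1)$-frames, and each $d_j$ is altered in at most one part. Conditional expectation is the best such approximation in the root-mean-square norm $\|\cdot\|$. Hence (T2) gives

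$$\|e_\ell-\mathbb E_ke_\ell\|^2\le G\,b^{-(k-\ell+1)}.$$

This also holds for $k=D$, where the left side is zero.

Layers $\ell>k$ do not contribute to $\Delta_k$, so

$$\Delta_k=\mathbb E_ke_k+\sum_{\ell<k}\mathbb E_k\big(e_\ell-\mathbb E_{k-1}e_\ell\big).$$

Therefore

$$\|\Delta_k-e_k\|\le\sqrt{G/b}+\sum_{\ell<k}\sqrt G\,b^{-(k-\ell)/2}\le3\sqrt{G/b}.$$

Chebyshev's inequality gives $\Pr(|\Delta_k-e_k|>g/2)\le36G/(bg^2)\le\gamma/2$, which proves (i).

(ii) Put $a=\rho+g\sqrt D$. Since $h_\rho\ge h_a$, it suffices to bound $\mathbb Eh_a(e)$.

Suppose that $\Pr(|M_k|>a)>\gamma/4$ for some $k$. Jensen's inequality then gives

$$\mathbb Eh_a(e)\ge\mathbb Eh_a(M_k)\ge\frac{\gamma a}{10}\ge\frac{\gamma Dg^2}{10a}.$$

Otherwise, for each $k$, the event $\{|M_{k-1}|\le a,\ |\Delta_k|\ge g/2\}$ has probability at least $\gamma/4$. Consider

$$h_a(M_k)-h_a(M_{k-1})-h_a'(M_{k-1})\Delta_k .$$

By convexity this is nonnegative, and it increases with $|\Delta_k|$ for each sign of $\Delta_k$. We have $h_a''\ge1/(12a)$ on $[-2a,2a]$, so it is at least $g^2/(96a)$ on the event above. Its last term has mean zero. Taking expectations and summing over $k$ proves (ii).

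(iii) Consider an $\ell$-frame with $\ell<D$. Since $b>N_0$, the vector $\boldsymbol d(o)$ is constant on one of the $b$ parts of the offset range. So the frame contains an $(\ell+1)$-frame on which $e_\ell\ge g$. Similarly, every $D$-frame contains a slot with $e_D\ge g$. Descending through the layers proves the claim. ∎

### 4.2. From Imbalance to Cost

With uniform noise, a mean imbalance $y$ costs $\sigma/4+y^2/\sigma$ if $|y|<\sigma/2$, and $|y|$ otherwise. In both cases the cost is at least $\sigma/4+h_\sigma(y)$. Hence

$$F(\boldsymbol p,\boldsymbol X)-\frac{T\sigma}4\ge\sum_t\Big[\frac\kappa8p_t^2+h_\sigma\big(e(t)-p_t\big)\Big].$$

One of $|p_t|$ and $|e(t)-p_t|$ is at least $|e(t)|/2$. By (6),

$$F(\boldsymbol p,\boldsymbol X)-\frac{T\sigma}4\ge\frac T{16}\,\mathbb E\,h_{\sigma+1/\kappa}(e). \tag{8}$$

If $\beta=2$, each $D$-frame is a pair of slots in the same hour, and so the two slots share a bid. On this pair, $|\Delta_D|$ is half the absolute difference of the two errors. The last inequality in (6) gives

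$$F(\boldsymbol p,\boldsymbol X)-\frac{T\sigma}4\ge T\,\mathbb E\,h_\sigma(\Delta_D). \tag{9}$$

### 4.3. Proof of Theorem 3

**A hard linear system.** We use the following form of the PCP theorem [15]. There are a constant $\delta>0$ and a polynomial-time reduction from 3-SAT to formulas with three literals per clause and five occurrences per variable. Satisfiable formulas remain satisfiable. For the others, every assignment falsifies at least a fraction $\delta$ of the clauses.

For each variable, introduce binary unknowns $z_1,\dots,z_{10}$ and the nine equations $z_i+z_{i+1}=1$. Represent its $i$th occurrence by $z_{2i-1}$ if it is positive, and by $z_{2i}$ if it is negative. For each clause, require its three literals and two new binary unknowns to sum to $3$.

This gives a system $B\boldsymbol z=\boldsymbol y$ of $m_0$ equations. The matrix $B$ has entries in $\{0,1\}$, at most five ones per row, and between one and three ones per column. A satisfying assignment gives a binary solution.

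Conversely, read a truth assignment from the unknowns $z_1$. Every false clause requires a violated equation, either its own or one belonging to one of its variables. Each equation accounts in this way for at most five clauses. So in the unsatisfiable case, every binary vector violates at least a fraction $\gamma_0=\delta/32$ of the equations. Suitable choices of $c$ and $L_0$ ensure $m_0\le\sqrt L$.

For part (a), use instead the single equation $z=1/2$. It has a fractional solution, and both binary values violate it.

**Mixing.** Let $Q=500$ and $K=\lfloor V/(16Q)\rfloor$. If $K=0$, set $H=B$ and $\bar{\boldsymbol y}=\boldsymbol y$.

If $K\ge1$, take $\lceil K/m_0\rceil$ disjoint copies of the system. Add fewer than $K$ trivial equations so that the number $m_1$ of equations is divisible by $K$. We still write $B\boldsymbol z=\boldsymbol y$ for the result. Then $m_1\le m_0+2K$, and the violated fraction is at least half of what it was.

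Let $A$ be a random $QK\times K$ matrix of independent signs. With probability at least $0.9$, it has the following two properties.

- Its operator norm is $O(\sqrt K)$.
- For every $\boldsymbol\zeta\in\{-3,\dots,3\}^K$, at least a tenth of the entries of $A\boldsymbol\zeta$ have magnitude at least $\|\boldsymbol\zeta\|_2/2$.

The first follows from the standard bound $O(\sqrt{QK}+\sqrt K+s)$, which holds with probability $1-2e^{-s^2}$ [16, Theorem 4.4.5]; take $s=2$. For the second, the Paley–Zygmund inequality shows that each row succeeds with probability at least $3/16$. By Hoeffding's inequality and a union bound, the failure probability is at most $7^Ke^{-QK/70}<0.01$.

Assume from now on that $A$ has both properties. Apply it to each group of $K$ equations by setting

$$H=\tfrac13(I\otimes A)B,\qquad \bar{\boldsymbol y}=\tfrac13(I\otimes A)\boldsymbol y .$$

**The template.** Use one load per unknown and one block per row of $H$. Set $\beta=2$, $\xi_j=1$, and

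$$\chi_{jv}(0)=H_{vj},\qquad \theta_0(v,1)=\bar y_v,\qquad \theta_0(v,0)=(H\boldsymbol 1)_v-\bar y_v .$$

Then $\eta_{\boldsymbol d}(v,1)=-\eta_{\boldsymbol d}(v,0)=(H\boldsymbol d-\bar{\boldsymbol y})_v$, so (T1) holds. Since $\|B\|^2\le15$, we have $\|H\|^2=O(V)$. The number of loads is at most five times the number of blocks. Hence (T2) holds with $G=O(V)$.

Suppose that the system has no binary solution. For every $\boldsymbol d$, a constant fraction of the entries of $B\boldsymbol d-\boldsymbol y$ have magnitude at least $1/2$. When $K\ge1$, a constant fraction of the groups therefore have residual norm $\Omega(\sqrt K)$. These residuals lie in $\{-3,\dots,3\}^K$, after doubling in part (a), so the second property of $A$ applies.

Thus, whether or not $K=0$, the template is $(\gamma,g)$-unbalanced with $\gamma=\Omega(1)$ and $g=\Omega(\sqrt V)$. Lemma 2 applies with $b$ equal to an absolute constant.

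**Nonnegative profiles.** If $K=0$, each layered load consists of at most three unit bursts, so its variation is at most $6$. In part (a), it consists of a single burst.

If $K\ge1$, write $A=A^+-A^-$, where $A^\pm$ have entries in $\{0,1\}$. Build the blocks once with $A^+$ and once with $A^-$, using the same loads in both halves of the horizon. All powers now lie in $[0,1]$. A load has at most $6QK$ bursts, so its variation is at most $12QK\le V$.

The errors $e^+$ and $e^-$ in the two halves satisfy $e^+-e^-=e$, where $e$ is the error of the signed instance. The same identity holds for $\Delta_D$. By (6), passing from the signed instance to the nonnegative one loses at most a factor of four in the averages in (8) and (9). Any solution of the linear system, binary or fractional, matches the target in both halves, for every choice of $A$.

**Parameters.** The horizon is $T=T_0(2b)^{D-1}$, where $T_0=2m_0$ if $K=0$ and $T_0=4Qm_1$ otherwise. For large $L_0$,

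$$T_0\le\max\{V,\ 8Q\sqrt L\}\le L .$$

Take the largest $D$ with $T\le L$. Then all durations are at most $L$, the horizon is divisible by four, and

$$D=\Omega\big(\log(2L/V)\big),\qquad Dg^2=\Omega(\Lambda).$$

Suppose again that there is no binary solution. Lemma 2(ii) and (8) bound the excess cost per slot below by a constant times the second term of (1). Lemma 2(i) and (9) do the same for the first term. Therefore $F_{\rm int}\ge T\sigma/4+\Omega(T\Gamma)$.

A binary solution gives $F_{\rm int}=T\sigma/4$, which proves (b). In part (a), the fractional solution gives $F_{\rm rel}=T\sigma/4$. For $V=2$, the template has one block and errors $\pm1/2$, so Lemma 2(iii) gives an excess of $D/2=\Omega(\log L)$ in some slot. ∎

### 4.4. Proof of Theorem 4

We encode the system $B\boldsymbol z=\boldsymbol y$ of $m_0$ equations from Section 4.3 by a one-block template of unit rectangles.

A *wire* between slots $t<t'$ is a rectangle of length $t'-t$ that may start at $t$ or $t+1$. It always covers the slots strictly between $t$ and $t'$, and we add that fixed load to the target. What remains is one unit of load, which can be sent to either end.

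Give equation $r$ two slots. The first has target $y_r$, and the second has target $(B\boldsymbol 1)_r-y_r$.

For an unknown that appears in $q-1$ equations, reserve $2q$ consecutive slots, numbered $0,\dots,2q-1$, each with target $1$. Place there a rectangle of length $q$ with delay $d\in\{0,\dots,q\}$. For $0\le i<q$, it puts load $\omega_i=\mathbf 1[d\le i]$ in slot $i$ and load $1-\omega_i$ in slot $q+i$. Add the following wires:

- one between slots $0$ and $2q-1$;
- one from each of the slots $1,\dots,q-1$ to the first slot of a different equation containing the unknown;
- one from each of the slots $q,\dots,2q-2$ to the second slot of a different such equation.

Apart from the fixed loads, each unknown contributes $3q-1$ units of energy. It contributes $2q+(q-1)$ units to the target. Thus (T1) holds. Changing $k$ delays changes each error by at most $k$, so (T2) holds with $G=N_0^2$. Also, $\beta\le22m_0$ and $N_0=O(m_0)$.

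Suppose that the $2q$ slots of an unknown have no error. The first wire forces $\omega_0=\omega_{q-1}$. By monotonicity, all the $\omega_i$ equal one bit $z$. The other wires then deliver $z$ to the first slots of its equations and $1-z$ to the second slots.

A binary solution of the system therefore gives a schedule with no error, by taking $d=0$ for $z=1$ and $d=q$ for $z=0$. Conversely, given any schedule, set each unknown to its $\omega_0$. An equation holds unless there is an error in its first slot or in a slot of one of its unknowns. Each erroneous slot accounts for at most three equations.

In the unsatisfiable case, the template is thus $(\gamma_0/66,1)$-unbalanced. Its errors are integers with sum zero, so every $\eta_{\boldsymbol d}$ has an entry at least $1$.

Now start from a 3-SAT formula on $n$ variables. Choose $b=n^{\Theta(1)}$, divisible by four and large enough for all parts of Lemma 2. Take $D=\lceil\sqrt n\rceil$ and $L=T$. Since there is only one block, all layered loads are unit rectangles. The instance has size $2^{O(\sqrt n\log n)}=2^{o(n)}$, and $D=\Theta(\Lambda')$.

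A satisfiable formula gives case (i) of the theorem. An unsatisfiable one gives case (ii), by Lemma 2(ii), Lemma 2(iii) and (8). A polynomial-time algorithm distinguishing the two would decide 3-SAT in time $2^{o(n)}$. ∎

### 4.5. Discussion

Formula (1) shows how the ingredients of the day-ahead problem affect the relaxation. With fixed bids, deterministic demand and bounded $V$, the loss per slot is $\Theta(\sqrt{\log L})$, however many customers there are. Random demand smooths the cost, and the loss falls to $\Theta(\log L/\sigma)$ once $\sigma\ge\sqrt{\log L}$. Joint procurement helps further: with unconstrained bids and a linear bidding cost, the dependence on $L$ disappears.

The results are asymptotic worst-case statements. The constants have not been optimized, and the hard instances use durations that grow with the input. For rectangular loads, a factor $\log\log L$ remains between $\Lambda$ and the quantity $\Lambda'$ in Theorem 4.

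In summary, integer schedules can be recovered from the convex model of [1] at an extra cost of $O(\Gamma)$ per slot, and the integrality gap is of this order. For profiles with $V\ge6$, no efficient algorithm improves this guarantee by more than a constant factor unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
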